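\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lag}{\operatorname{lag}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{\bf Uniform Gaussian Approximation for Nonlinear Autoregressions with Almost as Many Lags as Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider time series whose conditional mean is a known smooth link applied to a linear combination of past responses and covariates. The model is fitted by quasi-likelihood with an order $p$ that grows with the sample size, $\log^2n\le p\le n^{1-\epsilon}$. We assume geometric functional dependence, moments of all orders, geometrically decaying coefficients and a nondegenerate design. The conditional law is unspecified. First, under a curvature condition, the sandwich $t$-ratios are asymptotically standard normal, uniformly over contrasts, if and only if $p^2/n\to0$. The condition holds for the softplus link, and for the logit and probit links unless the linear predictor is identically zero. Second, this barrier can be removed in the whole range of orders. We wrap consecutive blocks of the sample around circles, fit the model on each, and take an explicit linear combination of the fits, whose number depends only on $\epsilon$. The resulting $t$-ratios are within Kolmogorov distance $O(n^\nu\sqrt{p/n})$ of the normal law for every $\nu>0$, uniformly over contrasts, with the usual standard errors and no increase in asymptotic variance. Bonferroni intervals then cover all coefficients simultaneously. The proof expands the estimator in trees and bounds their fluctuations by a dimension count.
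\end{abstract}

\section{Introduction}

Autoregressions for counts, binary outcomes and proportions are commonly built by passing a linear predictor through a link, as in the softplus model of \cite{WZH} and the binary models of \cite{KS}. Debaly and Zotsa-Ngoufack \cite{DZ} treat such models together by specifying only the conditional mean. For a fixed number of parameters they obtain a Berry--Esseen bound of order $\log n/\sqrt n$ for the studentized quasi-likelihood estimator, uniform over directions, and deduce confidence intervals and a Bonferroni test. They leave open the case of an order $p$ that grows with $n$. This is the natural regime when the true order is unknown and a long autoregression is fitted.

The classical theory of long autoregressions is linear. Berk \cite{Berk} and Lewis and Reinsel \cite{LR} assume $p^3/n\to0$. Gon\c calves and Kilian \cite{GK} allow conditional heteroskedasticity and use $p^4/n\to0$ for sandwich standard errors. Jirak \cite{Jirak} obtains simultaneous bands for orders $O(n^a)$ with $a<1/2$. Linear time series regressions with many regressors are studied in \cite{MS,LT}, and sieve M-regression for nonlinear time series in \cite{LZ}.

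For independent observations, the role of the condition $p^2/n\to0$ in nonlinear models is well known \cite{Portnoy}. The jackknife extends normality of $Z$-estimators to dimensions of order about $n^{2/3}$ \cite{Lin}, and logistic regression with a Gaussian design is understood in the proportional regime \cite{SC}. The arguments for independent data do not carry over to lags. One observation enters $p$ rows of the design, so deleting a row does not decouple it from the estimator. We know of no earlier Gaussian approximation, uniform over contrasts, for a nonlinear autoregression of order beyond $\sqrt n$.

We work under the assumptions of Section~3: geometric dependence and decay of the coefficients, moments of all orders, a smooth link, nondegeneracy, and $\log^2n\le p\le n^{1-\epsilon}$. The moment and smoothness conditions are stronger than those of \cite{DZ}. There are three results.

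\begin{enumerate}
\item[(i)] \emph{Localization of every fitted value.} With overwhelming probability the estimating equation has a unique root, and all $n$ fitted linear predictors are within $n^\nu\sqrt{p/n}$ of the true ones, for any $\nu>0$ (Theorem~\ref{th:loc}).
\item[(ii)] \emph{The exact limit of the usual method.} The $t$-ratios carry an explicit shift. Under a curvature condition its largest value over contrasts has order $p/\sqrt n$, and the uniform Gaussian approximation holds exactly when $p^2/n\to0$ (Theorem~\ref{th:threshold}).
\item[(iii)] \emph{Inference for all orders up to $n^{1-\epsilon}$.} A circular jackknife of sufficiently high fixed order restores the approximation, with error $O(n^\nu\sqrt{p/n})$ (Theorem~\ref{th:main}). It gives simultaneous intervals for all coefficients (Corollary~\ref{cor}). This is the main result. The exponent $1-\epsilon$ cannot exceed one, since the parameter is not determined by the sample when $p\ge n$.
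\end{enumerate}

Several ingredients are borrowed. Removing bias by combining subsample estimates goes back to \cite{Que,SGO}; see \cite{DJ} for dependent panels and \cite{Kol} for high-dimensional covariance functionals. Moments of random Toeplitz matrices are computed by counting solutions of linear systems in \cite{BDJ,HM}. The new part is the proof that the \emph{fluctuations} of all the nonlinear terms are negligible. Local means of the residuals are the obstacle, because their effect is amplified by the $p$ overlapping lags. On a circle these means are constant in time, so the intercept equation cancels them. A dimension count (Lemma~\ref{lem:dim}) shows that there is no other obstacle.

Section~2 defines the model and the estimators, Section~3 states the results, and Section~4 discusses their limits. The proofs are in the supplementary material.

\section{Models and estimators}

Let $(Y_t,X_t)_{t\in\Z}$ be stationary, with natural filtration $(\F_t)$. The response $Y_t$ is real. The covariate $X_t$ has fixed dimension and may be absent. We assume
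\begin{equation}\label{eq:model}
\E[Y_t\mid\F_{t-1}]=g(\eta_t),\qquad
\eta_t=\omega+\sum_{i\ge1}\alpha_iY_{t-i}+\gamma^\top X_{t-1},
\end{equation}
and put $e_t=Y_t-g(\eta_t)$. The finite-order model of \cite{DZ} is the case of finitely many nonzero $\alpha_i$. The main examples of links are the softplus $g(x)=c\log(1+e^{x/c})$ for counts, the logistic and normal distribution functions for binary or bounded data, and the identity.

\subsection{The quasi-likelihood estimator}

We observe times $1-p,\dots,n$ and set
\[
Z_t=(1,Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)^\top,\qquad
\theta_0=(\omega,\alpha_1,\dots,\alpha_p,\gamma^\top)^\top .
\]
The estimator $\widehat\theta$ solves
\begin{equation}\label{eq:ee}
\frac1n\sum_{t=1}^n\big(Y_t-g(\theta^\top Z_t)\big)Z_t=0 .
\end{equation}
With $\widehat\eta_t=\widehat\theta^\top Z_t$, put
\[
\widehat A=\frac1n\sum_{t=1}^n g'(\widehat\eta_t)Z_tZ_t^\top,\qquad
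\widehat L=\frac1n\sum_{t=1}^n\big(Y_t-g(\widehat\eta_t)\big)^2Z_tZ_t^\top .
\]
For a deterministic contrast $u\ne0$, the sandwich standard error and the $t$-ratio are
\[
\widehat s(u)=\big(u^\top\widehat A^{-1}\widehat L\widehat A^{-1}u\big)^{1/2},\qquad
T_n(u)=\frac{\sqrt n\,u^\top(\widehat\theta-\theta_0)}{\widehat s(u)} .
\]
Any quantity that is not well defined is given an arbitrary value.

\subsection{The circular jackknife}

The \emph{circular fit} on a block of consecutive times solves \eqref{eq:ee} with the sum restricted to the block and the lags read cyclically. Thus a lagged value that would precede the block is taken from its end.

Fix an integer $J\ge0$. For $j=1,\dots,J+1$, let $N_j=\lfloor n/j\rfloor$. Let $\bar\theta_j$ be the average of the circular fits on the $j$ blocks $\{(l-1)N_j+1,\dots,lN_j\}$, $1\le l\le j$. Define
\[
\widetilde\theta=\sum_{j=1}^{J+1}\lambda_j\bar\theta_j,\qquad
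\lambda_j=\prod_{l\ne j}\frac{N_j}{N_j-N_l},\qquad
\widetilde T_n(u)=\frac{\sqrt n\,u^\top(\widetilde\theta-\theta_0)}{\widehat s(u)} .
\]
The weights are bounded in $n$, and Lagrange interpolation gives
\begin{equation}\label{eq:weights}
\sum_j\lambda_j=1,\qquad\sum_j\lambda_jN_j^{-k}=0\quad(1\le k\le J).
\end{equation}
For $J=1$ and even $n$ we have $\widetilde\theta=2\bar\theta_1-\bar\theta_2$. In general $\widetilde\theta$ requires $(J+1)(J+2)/2$ convex fits and no model for the conditional law.

\section{Large sample properties}

We use the functional dependence measure of Wu \cite{Wu}.

\begin{assumption}[Dependence]\label{a1}
The vector $(Y_t,X_t)$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$ for an i.i.d.\ sequence $(\varepsilon_t)$, and has finite moments of all orders. Replacing $\varepsilon_0$ by an independent copy changes $(Y_t,X_t)$ by at most $C\rho^t$ in $L^1$, where $\rho<1$. Moreover $|\alpha_i|\le C\rho^i$.
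\end{assumption}

By H\"older's inequality the decay is then geometric in every $L^q$. Conditions for geometric decay in models defined by stochastic recursions are given in \cite{DT}.

\begin{assumption}[Link]\label{a2}
The link is infinitely differentiable, $g'>0$, and each derivative $g^{(k)}$, $k\ge1$, is bounded.
\end{assumption}

All the links listed in Section~2 satisfy this assumption.

\begin{assumption}[Nondegeneracy]\label{a3}
We have $\E[e_t^2\mid\F_{t-1}]>0$ a.s. The smallest eigenvalue of the covariance matrix of $(Y_{t-1},\dots,Y_{t-p},X_{t-1}^\top)$ is bounded away from zero, uniformly in $p$.
\end{assumption}

The eigenvalue condition holds if the spectral density matrix of $(Y_t,X_t)$ is everywhere positive definite.

\begin{assumption}[Order]\label{a4}
For some $\epsilon\in(0,1)$, $\log^2n\le p\le n^{1-\epsilon}$.
\end{assumption}

Set $\delta=\sqrt{p/n}$ and
\begin{gather*}
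\Gamma=\E[Z_tZ_t^\top],\qquad A=\E[g'(\eta_t)Z_tZ_t^\top],\qquad L=\E[e_t^2Z_tZ_t^\top],\\
\Sigma=A^{-1}LA^{-1},\qquad\sigma(u)^2=u^\top\Sigma u,\qquad
W_n(u)=\frac1{\sqrt n\,\sigma(u)}\sum_{t=1}^ne_t\,u^\top A^{-1}Z_t .
\end{gather*}
The linear term $W_n(u)$ has mean zero and variance one.

Following \cite{EKY}, we write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $\P(|\xi|>n^\nu a_n)=O(n^{-B})$ for all $\nu,B>0$. The implied constant must not depend on $u$ or on time indices. For deterministic $\xi$ this means $\xi=O(n^\nu a_n)$ for all $\nu>0$. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-B})$ for all $B$.

\begin{theo}\label{th:loc}
Under Assumptions~\ref{a1}--\ref{a4}, equation \eqref{eq:ee} has a unique solution with overwhelming probability, and
\[
\max_{1\le t\le n}|\widehat\eta_t-\eta_t|\prec\delta,\qquad
\frac{\widehat s(u)}{\sigma(u)}-1\prec\delta .
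\]
\end{theo}

Applying the Cauchy--Schwarz inequality to a norm bound on $\widehat\theta-\theta_0$ would give only $p/\sqrt n$ for the first quantity. By Theorem~\ref{th:loc}, the standard errors remain valid far beyond $p=\sqrt n$. The centring, however, does not. Define
\[
b_n(u)=-\frac{\tr(\Sigma\Gamma)}{2\sqrt n}\;\frac{u^\top A^{-1}\E[g''(\eta_t)Z_t]}{\sigma(u)} .
\]
We say that the model is \emph{curved} if $g''(\eta_t)$ is not orthogonal in $L^2$ to all of $1,X_{t-1},Y_{t-1},Y_{t-2},\dots$ Softplus models are curved because $g''>0$. Logit and probit models are curved unless $\eta_t=0$ a.s., because $xg''(x)<0$ for $x\neq0$.

\begin{theo}\label{th:threshold}
Under Assumptions~\ref{a1}--\ref{a4},
\begin{equation}\label{eq:shift}
T_n(u)=W_n(u)+b_n(u)+O_\prec\big(\delta+\sqrt n\,\delta^3\big).
\end{equation}
If the model is curved, then $\sup_u|b_n(u)|\asymp p/\sqrt n$, and
\[
\sup_{u\ne0}\,\sup_{x}\big|\P(T_n(u)\le x)-\Phi(x)\big|\to0
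\quad\Longleftrightarrow\quad p^2/n\to0 .
\]
\end{theo}

So a better central limit theorem for the score cannot by itself extend the results of \cite{DZ} beyond $\sqrt n$. The next theorem shows that the circular jackknife does. It needs no curvature condition.

\begin{theo}\label{th:main}
Under Assumptions~\ref{a1}--\ref{a4}, for every fixed $J\ge0$,
\begin{equation}\label{eq:mainlin}
\widetilde T_n(u)=W_n(u)+O_\prec\big(\delta+\sqrt n\,\delta^{2J+2}\big).
\end{equation}
Consequently, for every $\nu>0$,
\[
\sup_{u\ne0}\,\sup_x\big|\P(\widetilde T_n(u)\le x)-\Phi(x)\big|
=O\Big(n^\nu\Big\{\sqrt{\tfrac pn}+\sqrt n\,\big(\tfrac pn\big)^{J+1}\Big\}\Big).
\]
If $(2J+1)\epsilon\ge1$, the bound is $O(n^\nu\sqrt{p/n})$.
\end{theo}

The bound tends to zero for $p\le n^a$ whenever $a<1-1/(2J+2)$. For $J=1,2,3$ these exponents are $3/4$, $5/6$ and $7/8$. The remainder in \eqref{eq:mainlin} is controlled with overwhelming probability, which permits simultaneous inference.

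\begin{cor}\label{cor}
Suppose that Assumptions~\ref{a1}--\ref{a4} hold and $(2J+1)\epsilon\ge1$. Let $\mathcal U_n$ be a deterministic family of at most $n^C$ contrasts, for instance all coordinate vectors. For $\alpha\in(0,1)$ let $c_n=\Phi^{-1}(1-\alpha/(2|\mathcal U_n|))$. Then
\[
\P\Big(|u^\top(\widetilde\theta-\theta_0)|\le c_n\widehat s(u)/\sqrt n\ \text{ for all }u\in\mathcal U_n\Big)\ge1-\alpha-o(1).
\]
\end{cor}

\section{Concluding remarks}

For curved links the ordinary $t$-ratios fail from $p\asymp\sqrt n$ on, while the circular jackknife is valid up to any power of $n$ below one. The results are asymptotic. We have not studied finite samples, where the growth of the weights with $J$ is likely to matter.

We do not claim that the exponent $1-1/(2J+2)$ is sharp for $J\ge1$. We also do not know whether the wrapping can be omitted in the whole range. The assumptions exclude heavy-tailed processes, covariates of growing dimension, and orders proportional to $n$.

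\section*{Supplementary material}

\paragraph*{Conventions.}
Centring $Y$ and $X$ inside $Z_t$ changes only the intercept. The estimators are equivariant under this change, and the statements concern all contrasts. We therefore assume that all coordinates of $Z_t$ except the first are centred, and that $\|u\|=1$. Put $f_t=u^\top A^{-1}Z_t$. Let $z_t$ be $Z_t$ with its first coordinate replaced by zero. For a coordinate $j$, $\lag(j)$ is $0$ for the intercept, $i$ for $Y_{t-i}$, and $1$ for a covariate. Matrix norms are operator norms unless marked $F$.

Burkholder's inequality, applied to the martingale projections of \cite{Wu}, gives $\|a^\top Z_t\|_q\le C_q\|a\|$. For $w>0$ a.s.\ and $c>0$,
\[
\E[w(a^\top Z_t)^2]\ge c\big\{\E(a^\top Z_t)^2-\|a^\top Z_t\|_4^2\,\P(w<c)^{1/2}\big\}.
\]
Take $w=g'(\eta_t)$ and $w=\E[e_t^2\mid\F_{t-1}]$, with $c$ small. It follows that the eigenvalues of $\Gamma,A,L,\Sigma$ are bounded above and away from zero.

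The relation $\prec$ is preserved by sums, products and maxima over polynomially many indices. Suppose that $a_n\ge n^{-C}$ and that every $L^q$ norm of $\xi$ is bounded by a power of $n$. Then $\xi\prec a_n$ is equivalent to $\|\xi\|_q\prec a_n$ for all $q$. We take expectations only of such variables. A term is \emph{negligible} if it is $O_\prec(n^{-B})$ for all $B$. For example, $\theta_0^\top Z_t-\eta_t$ is negligible.

\paragraph*{Variables of finite range.}
Let $m=\lceil\log^2n\rceil$ and $K=\lceil2/\epsilon\rceil$, so that $\delta^K\le1/n$. Replace each of $Y_t$, $X_t$, $e_t$ and $g^{(k)}(\eta_t)$, $k\le K$, by its conditional expectation given $\varepsilon_t,\dots,\varepsilon_{t-m+1}$. The changes are negligible. We keep the same letters, and write $g_{k,t}$ for the version of $g^{(k)}(\eta_t)$. The original variables are called \emph{actual}. We use two settings.
\begin{itemize}
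\item On the \emph{line}, $N=n$ and the variables are those just defined.
\item On the \emph{circle}, $N\in\{N_1,\dots,N_{J+1}\}$, and the same functions are applied to $\varepsilon_1,\dots,\varepsilon_N$, with indices read modulo $N$.
\end{itemize}
Groups of variables at distance at least $m$ are independent. The law on a window shorter than $N-m$ is the same in both settings. On such windows the martingale property of $e_t$ holds up to negligible terms. We write $P_N$ for the average over $t=1,\dots,N$.

From now on $A=\E[g_{1,t}Z_tZ_t^\top]$, which is a negligible change. Then $A_{jj'}=0$ if $|\lag(j)-\lag(j')|>m$. For a large constant $C_0$ put
\[
G=C_0^{-1}\sum_{k=0}^m(I-A/C_0)^k .
\]
The matrix $G-A^{-1}$ is negligible, and $G_{jj'}=0$ if $|\lag(j)-\lag(j')|>m^2$. This device is standard \cite{DMS}. The matrices $A$ and $G$ do not depend on the setting or on $N$.

\begin{lem}\label{lem:basic}
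Parts (a) and (b) hold in both settings.
\begin{enumerate}
\item[(a)] For any set $I$ of at most $4p$ consecutive times, $\|\sum_{t\in I}Z_tZ_t^\top\|\prec p$.
\item[(b)] If $w_t$ is one of $1,e_t,e_t^2,g_{1,t},g_{2,t}f_t$, then $\|P_N[w_tZ_tZ_t^\top]-\E[w_tZ_tZ_t^\top]\|\prec\delta$. In particular $\|P_N[e_tZ_t]\|\prec\delta$ and $\|P_Nz_t\|\prec\delta$.
\item[(c)] $\sup_u\sup_x|\P(W_n(u)\le x)-\Phi(x)|\prec\delta$.
\end{enumerate}
\end{lem}

By (b), $\|P_N[w_tZ_t]\|\prec(P_Nw_t^2)^{1/2}$ for arbitrary weights $w_t$. By (c) and the boundedness of $\Phi'$, a variable of the form $W_n(u)+O_\prec(r_n)$, with $r_n\ge\delta$, is within Kolmogorov distance $O_\prec(r_n)$ of $\Phi$.

\paragraph*{The tree expansion.}
Let $\bullet$ be the tree with one vertex. For $1\le k\le K$, let $\tau=[\tau_1,\dots,\tau_k]$ be the tree whose top vertex carries the subtrees $\tau_1,\dots,\tau_k$. Given $\kappa\in\{0,1\}$, define random vectors recursively by
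\begin{equation}\label{eq:trees}
\begin{aligned}
H_\bullet&=G\big(P_N[e_tZ_t]-\E[e_tZ_t]\big),\qquad
R_{\tau,t}=g_{k,t}\prod_{l=1}^kZ_t^\top H_{\tau_l},\\
H_\tau&=G\Big(P_N\big[R_{\tau,t}Z_t-\kappa\,(\E R_{\tau,t})\,z_t\big]-\mathbf 1_{\{k=1\}}AH_{\tau_1}\Big).
\end{aligned}
\end{equation}

\begin{lem}\label{lem:trees}
Fix a tree $\tau$ with $|\tau|$ vertices.
\begin{enumerate}
\item[(a)] In both settings and for both values of $\kappa$, $Z_t^\top H_\tau\prec\delta$.
\item[(b)] In both settings, if $\kappa=1$ and $\tau\ne\bullet$, then $u^\top(H_\tau-\E H_\tau)\prec\sqrt p/n$.
\item[(c)] On the circle, $\E u^\top H_\tau=\sum_{k=1}^{|\tau|}\beta_kN^{-k}$, where $\beta_k\prec p^k$ and $\beta_k$ does not depend on $N$.
\end{enumerate}
\end{lem}

By (a) and Lemma~\ref{lem:basic}(b), we also have $\|H_\tau\|\prec\delta$.

\begin{lem}\label{lem:approx}
Take $\kappa=0$ on the line and $\kappa=1$ on the circle. Let $\theta^*$ be $\widehat\theta$ in the first case, and the circular fit to the actual data at times $1,\dots,N$ in the second. With overwhelming probability $\theta^*$ exists and is unique. Moreover
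\[
\|\theta^*-\theta_0-h\|\prec\sqrt p/n,\qquad h=H_\bullet+\sum_{\tau\ne\bullet}c_\tau H_\tau,
\]
where the sum is finite and the constants $c_\tau$ depend only on $K$.
\end{lem}

\begin{lem}\label{lem:means}
On the line, with $\kappa=0$, we have $\E R_{[\bullet],t}\prec\sqrt p/n$, $\ \E u^\top H_{[\bullet]}\prec\sqrt p/n$, and
\[
\E u^\top H_{[\bullet,\bullet]}=n^{-1}\tr(\Sigma\Gamma)\,\E[g''(\eta_t)f_t]+O_\prec(\sqrt p/n+\delta^3).
\]
\end{lem}

We first deduce the theorems from these lemmas.

\paragraph*{Proof of Theorem~\ref{th:loc}.}
Lemma~\ref{lem:approx} gives existence and uniqueness. Since $\max_t\|Z_t\|\prec\sqrt p$, Lemmas~\ref{lem:trees}(a) and~\ref{lem:approx} give
\[
\|\widehat\theta-\theta_0\|\prec\delta,\qquad\max_t|\widehat\eta_t-\eta_t|\prec\delta+p/n\le2\delta .
\]
Hence the weights in $\widehat A$ and $\widehat L$ differ from $g_{1,t}$ and $e_t^2$ by $O_\prec(\delta)$, uniformly in $t$. Lemma~\ref{lem:basic}(b) yields $\|\widehat A-A\|+\|\widehat L-L\|\prec\delta$, which proves the claim on $\widehat s(u)$.\hfill$\square$

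\paragraph*{Proof of Theorem~\ref{th:threshold}.}
\emph{Step 1 (second-order expansion).} Work on the line and put $\widehat h=\widehat\theta-\theta_0$. By Theorem~\ref{th:loc}, a Taylor expansion of \eqref{eq:ee} gives, in Euclidean norm,
\[
A\widehat h=P_n[e_tZ_t]-\big(P_n[g_{1,t}Z_tZ_t^\top]-A\big)\widehat h-\tfrac12P_n\big[g_{2,t}(Z_t^\top\widehat h)^2Z_t\big]+O_\prec(\delta^3).
\]
Thus $\|\widehat h-H_\bullet\|\prec\delta^2$. Both $Z_t^\top\widehat h$ and $Z_t^\top H_\bullet$ are $O_\prec(\delta)$ uniformly in $t$. Replacing $\widehat h$ by $H_\bullet$ on the right therefore costs $O_\prec(\delta^3)$, and with $\kappa=0$ we obtain
\[
\widehat h=H_\bullet-H_{[\bullet]}-\tfrac12H_{[\bullet,\bullet]}+O_\prec(\delta^3).
\]

\step{Step 2 (fluctuations).} For the last two trees $\max_t|\E R_{\tau,t}|\prec\delta^2$, by Lemmas~\ref{lem:means} and~\ref{lem:trees}(a). Each coordinate of $P_n[(\E R_{\tau,t})z_t]$ is then $O_\prec(\delta^2n^{-1/2})$. So passing to $\kappa=1$ changes these trees by $O_\prec(\delta^3)$ and preserves their means. By Lemma~\ref{lem:trees}(b), each may be replaced by its mean in direction $u$, with error $O_\prec(\sqrt p/n+\delta^3)$. Lemma~\ref{lem:means} now gives
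\[
\sqrt n\,u^\top\widehat h/\sigma(u)=W_n(u)+b_n(u)+O_\prec(\delta+\sqrt n\,\delta^3).
\]
Since $W_n(u)\prec1$ and $|b_n(u)|\le C\sqrt n\,\delta^2$, Theorem~\ref{th:loc} yields \eqref{eq:shift}.

\step{Step 3 (threshold).} We have $\tr(\Sigma\Gamma)\asymp p$. Also $\sup_u|\E[g''(\eta_t)f_t]|/\sigma(u)$ is comparable to the $L^2$ norm of the projection of $g''(\eta_t)$ on the span of the coordinates of $Z_t$. This norm is bounded and nondecreasing in $p$. In a curved model it is eventually positive. Hence $\sup_u|b_n(u)|\asymp p/\sqrt n$.

If $p^2/n\to0$, the shift tends to zero and the remainder in \eqref{eq:shift} is polynomially small, so the approximation holds. Otherwise $p\ge c\sqrt n$ along a subsequence. On it choose $u_n$ with $|b_n(u_n)|\asymp p/\sqrt n$. The remainder is $o_\P(|b_n(u_n)|)$. Along a further subsequence, $T_n(u_n)$ therefore converges to a normal law with nonzero mean or diverges in probability.\hfill$\square$

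\paragraph*{Proof of Theorem~\ref{th:main}.}
Consider the circular fit $\theta^*$ on $\{1,\dots,N\}$. Lemmas~\ref{lem:trees}(b), \ref{lem:trees}(c) and~\ref{lem:approx} give
\[
u^\top(\theta^*-\theta_0)=u^\top H_\bullet+\sum_{k=1}^{K'}\beta_kN^{-k}+O_\prec(\sqrt p/n).
\]
Here $K'$ is fixed, and the $\beta_k\prec p^k$ do not depend on $N$.

For $t>p+m$, the circle variable $e_tf_t$ differs negligibly from the actual one. The sum over $t\le p+m$ is $O_\prec(\sqrt p)$ for both versions, by Burkholder's inequality and the equality of laws on short windows. So $u^\top H_\bullet$ may be replaced by the average of the actual $e_tf_t$ over the block.

By stationarity the same expansion, with the same $\beta_k$, holds on every block. The $j$ blocks of length $N_j$ omit fewer than $j$ times. Hence
\[
u^\top(\bar\theta_j-\theta_0)=\frac1n\sum_{t=1}^ne_tf_t+\sum_{k=1}^{K'}\beta_kN_j^{-k}+O_\prec(\sqrt p/n).
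\]
Multiply by $\lambda_j$ and sum. By \eqref{eq:weights} the terms with $k\le J$ cancel, and the others are $O_\prec(\delta^{2J+2})$. Theorem~\ref{th:loc} gives \eqref{eq:mainlin}, and Lemma~\ref{lem:basic}(c) gives the Kolmogorov bound. Finally $\delta\le n^{-\epsilon/2}$, so $\sqrt n\,\delta^{2J+1}\le1$ when $(2J+1)\epsilon\ge1$.\hfill$\square$

\paragraph*{Proof of Corollary~\ref{cor}.}
We use Cram\'er's estimate in the following form (see \cite{CFS}). If independent centred variables are bounded by $b\le1$ and their variances sum to one, then their sum $S$ satisfies
\[
\P(S>x)=(1-\Phi(x))\{1+O((1+x^3)b)\},\qquad0\le x\le b^{-1/3}.
\]
Cut $W_n(u)$ into sums over intervals of length between $2p$ and $4p$. Up to negligible terms these sums are centred and $1$-dependent. Delete one in every $\lceil1/\delta\rceil$ of them. By Burkholder's inequality, the deleted part and each remaining run are $O_\prec(\delta^{1/2})$. The runs are independent, and their variances sum to $1+O_\prec(\delta)$.

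Truncate the runs at $\delta^{1/4}$, then recentre and rescale. By Theorem~\ref{th:main}, $\widetilde T_n(u)=S+O_\prec(\delta^{1/2})$, where $S$ satisfies Cram\'er's estimate with $b=O(\delta^{1/4})$. Since $c_n=O(\sqrt{\log n})$, we get $\P(|\widetilde T_n(u)|>c_n)\le(1+o(1))\alpha/|\mathcal U_n|$, uniformly in $u$. A union bound finishes the proof.\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:basic}.}
(a) The matrix of centred lags $(Y_{t-i})_{t\in I,\,i\le p}$ is Toeplitz. Its norm is at most the supremum over frequencies of the modulus of the Fourier sum of its $O(p)$ generating variables. This supremum is $O_\prec(\sqrt p)$, by the moment inequality for weighted sums and a grid of polynomial size. The remaining $O(1)$ columns have norm $O_\prec(\sqrt p)$.

(b) Cut time into intervals of length between $2p$ and $4p$. The sums of $w_tZ_tZ_t^\top$ over these intervals have norm $O_\prec(p)$ by (a), and they split into three families of independent matrices. Truncate them at norm $n^\nu p$ and recentre. The matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} bounds the tail of a sum of $M$ independent centred symmetric $d\times d$ matrices of norm at most $b$ by $2d\exp(-x^2/(8Mb^2))$. With $M=O(n/p)$ this gives the claim.

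(c) The corresponding interval sums of $W_n(u)$ are $1$-dependent and have $L^3$ norm $O(\delta)$. For a centred $1$-dependent sum of variance one, the Kolmogorov distance to $\Phi$ is at most a constant times the sum of the third absolute moments \cite[Theorem 2.6]{CS}. Here that sum is $O(\delta^{-2}\delta^3)$.\hfill$\square$

\paragraph*{A dimension count.}
Lemma~\ref{lem:trees} rests on the following linear algebra. Consider a rooted forest with $V$ vertices, some of whose edges are called \emph{regular}. The vertices carry \emph{slots} of three kinds:
\begin{itemize}
\item each regular edge gives one slot to each of its two ends;
\item a top vertex may have one \emph{free} slot;
\item any vertex may have any number of \emph{pinned} slots.
\end{itemize}
Partition the slots into \emph{blocks}, in such a way that only pinned slots can be singletons. A set of slots is \emph{closed} if it is a union of blocks.

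If the edge from $v$ to its parent is regular, or if $v$ has a free slot, call the corresponding slot of $v$ its \emph{upward slot}. In that case let $\mathcal D(v)$ be the set of all the other slots of $v$ and of its descendants.

Introduce a real unknown $t_v$ for each vertex and $x_b$ for each block, subject to
\begin{equation}\label{eq:system}
\begin{aligned}
x_b&=t_v&&\text{if $b$ contains a pinned slot of $v$},\\
t_v-x_b&=t_{v'}-x_{b'}&&\text{if a regular edge $vv'$ has its slots at $v$, $v'$ in $b$, $b'$}.
\end{aligned}
\end{equation}
Let $D$ be the dimension of the solution space.

\begin{lem}\label{lem:dim}
(a) If there is at most one free slot, then $D\le V$.

(b) Suppose that the forest consists of two trees, that the slots of neither tree form a closed set, and that no $\mathcal D(v)$ is closed. Then $D\le V-1$ if there is no free slot, and $D\le V$ if there are two.
\end{lem}

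\paragraph*{Proof of Lemma~\ref{lem:dim}.}
\emph{Step 1 (the basic bound).} Form a multigraph $\mathcal G$ whose nodes are the blocks. Each regular edge joins the blocks of its two slots; loops are allowed. Call a component of $\mathcal G$ pinned if it contains a pinned slot, and let $\ell$ be the number of unpinned components.

Given $(t_v)$, the equations determine $(x_b)$ on each pinned component, and up to one constant on each unpinned component. So $D=\dim\mathcal T+\ell$, where $\mathcal T$ is the space of vectors $(t_v)$ that extend to a solution.

Every block of an unpinned component has at least two slots. The component therefore has at least as many edges as nodes, and contains a cycle, unless it contains two free slots. In both parts of the lemma, the number $\iota$ of acyclic unpinned components is thus $0$ or $1$. Choose one cycle in each of the other unpinned components.

For a regular edge $e=vv'$ put $d_e=t_v-t_{v'}$. These forms are linearly independent, because the edges lie in a forest. Summing \eqref{eq:system} around a cycle gives a relation $\sum\pm d_e=0$ on $\mathcal T$. The chosen cycles are edge-disjoint, so their $\ell-\iota$ relations are independent. Hence $D\le V+\iota$. This proves (a), and also the case of (b) with two free slots and $\iota=0$.

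\step{Step 2 (structure in the case of equality).} In the remaining cases of (b), either there is no free slot, or both lie in the acyclic unpinned component. We must exclude $D=V+\iota$. Suppose that equality holds. Then every linear relation on $\mathcal T$ is a combination of the relations of the chosen cycles.

Any other cycle would contain an edge outside the chosen ones and would give a new relation. So there is no other cycle. Each unpinned component without free slots is therefore exactly a cycle. Each pinned component is a tree whose leaves contain pinned slots.

Take two pinned slots, at vertices $v$ and $w$, in the same component. Let $\mathcal P$ be the path in $\mathcal G$ between their blocks. Summing along $\mathcal P$ gives the relation
\[
t_v-t_w-\sum_{e\in\mathcal P}\pm d_e=0,
\]
whose left side must be a combination of the chosen cycle forms. In particular $t_v-t_w$ is a combination of the $d_e$, so $v$ and $w$ are joined in the forest by a path $[v,w]$ of regular edges. Comparing coefficients shows that $[v,w]$ consists of the edges of $\mathcal P$ together with some \emph{entire} chosen cycles.

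Call an edge \emph{tied} if it lies on such a path $[v,w]$. Call the classes of vertices connected by tied edges \emph{groups}. Every edge of a pinned component lies on some path $\mathcal P$. Hence each component of $\mathcal G$ is of one of two types:
\begin{itemize}
\item \emph{internal}: all its edges are tied, and all its slots belong to one group;
\item \emph{loose}: it has no pinned slot and no tied edge.
\end{itemize}

\step{Step 3 (contradiction).} If no component is loose, each tree is closed, contrary to the hypothesis. Otherwise, some upward slot lies in a loose component. Choose a vertex $v$ with such a slot, none of whose descendants has one. Then every slot of $\mathcal D(v)$ lies in an internal component. No tied edge leaves the subtree of $v$, so these components have all their slots in that subtree. They do not contain the upward slot of $v$. Thus $\mathcal D(v)$ is closed, again a contradiction.\hfill$\square$

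\paragraph*{Proof of Lemma~\ref{lem:trees}.}
\emph{Step 1 (slots).} Write \eqref{eq:trees} in coordinates. Each vertex $v$ has a time $t_v$, summed over $N$ values with a factor $1/N$. It carries a weight, which is $e_{t_v}$ at a leaf and $g_{k,t_v}$ at a vertex with $k$ children. Each edge $vv'$ carries two variables $Z_{t_v,j}$ and $Z_{t_{v'},j'}$, and a bounded coefficient $G_{jj'}$. These variables and weights are the slots. The \emph{position} of a slot is $t_v$ for a weight and $t_v-\lag(j)$ for $Z_{t_v,j}$.

Call an edge regular if both of its coordinates are lags of $Y$. For each regular edge, fix the difference of the two lags. For every other edge, fix both coordinates. Since $G$ is banded, there are $O_\prec(1)$ choices. The weights and the slots of the nonregular edges then lie at fixed distances from the times of their vertices. They are the pinned slots.

For (a), add above the top vertex a vertex $0$, with the fixed time $t$ and no weight. For (b) and (c), the top vertex has one more slot $Z_{t_v,j}$, with coefficient $a_j$, where $a=Gu$. We call it the root slot. The $O(1)$ coordinates of $a$ that are not lags of $Y$ are treated one at a time, with a pinned root slot. Sort the other coordinates by size and group them dyadically. This gives $O(\log n)$ pieces, each with at most $s\le p$ nonzero entries of size at most $Cs^{-1/2}$, for some $s$. We treat each piece separately, with a free root slot.

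\step{Step 2 (cumulant expansion).} Take $q$ copies of the tree and fix all indices. The expectation of a product is the sum, over partitions of its factors into blocks, of the product of the joint cumulants of the blocks \cite{LS}. A partition with a centred singleton contributes zero. Replacing a subproduct by its expectation retains exactly the partitions in which that subproduct is closed. By induction on the tree, the subtractions in \eqref{eq:trees} leave exactly the partitions with the following properties.
\begin{enumerate}
\item[(P1)] The slots of a vertex $v\ne0$ with at most one child do not form a closed set.
\item[(P2)] If $\kappa=1$, and the slot of $v\ne0$ that points up is not the intercept, then the other slots of $v$ and its descendants do not form a closed set.
\end{enumerate}
At a leaf, (P2) holds because $\E e_t=0$. At a vertex with one child two subtractions may be made. A partition affected by both has a centred singleton, namely the slot that points up, so nothing is removed twice. For the moments of $u^\top(H_\tau-\E H_\tau)$ there is one more restriction:
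\begin{enumerate}
\item[(P3)] no copy of the tree is closed.
\end{enumerate}

The cumulants are bounded. They vanish unless the positions in each block are within $O(m)$ of one another. Give each block $b$ a reference position $x_b$, and fix the offsets of its slots from $x_b$. Again there are $O_\prec(1)$ choices. All remaining indices are determined by the unknowns $t_v$ and $x_b$. These satisfy affine equations whose homogeneous part is \eqref{eq:system}.

\step{Step 3 (counting).} Link two vertices if they have slots in a common block, and call the resulting classes \emph{clusters}. Let $c$ be the number of clusters that contain no vertex with a fixed time. All times and positions in a cluster lie within $O(p+m^2)=o(N)$ of one another. On the circle, each cluster can thus be unrolled onto $\Z$.

Translating the times and positions of one of the $c$ clusters preserves the equations. Fix one time in each of them. Every other unknown then ranges over an interval of length $O_\prec(p)$. If the homogeneous system has dimension $D$, then $D-c$ of these unknowns determine the rest. So the number of solutions is
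\begin{equation}\label{eq:count}
O_\prec\big(n^cp^{D-c}\big).
\end{equation}

\step{Step 4 (proof of (c)).} Take $q=1$ and $V=|\tau|$. For a given partition, each cluster can be rotated independently in exactly $N$ ways. Its configurations up to rotation, and their cumulants, do not depend on $N$. The contribution is therefore $\beta N^{c-V}$, with $\beta$ independent of $N$. By \eqref{eq:count} and Lemma~\ref{lem:dim}(a), $\beta\prec p^{V-c}$. By (P1) at a leaf, $V-c\ge1$. This proves (c).

\step{Step 5 (reduction to two copies).} Let $q$ be even, and fix the partition and the offsets. Call a block \emph{shared} if it meets at least two copies. For the copy $i$ and given positions $x$ of the shared blocks, let $\psi_i(x)$ be the number of compatible choices of the indices of that copy, weighted by the absolute value of its root coefficient, if any. It depends only on the shared blocks that meet copy $i$.

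Every shared position occurs in at least two of the functions $\psi_i$. Applying H\"older's inequality to one position at a time, as in \cite{Finner}, gives
\[
\sum_x\prod_{i=1}^q\psi_i(x)\le\prod_{i=1}^q\|\psi_i\|_{\ell^2}.
\]
The number $\|\psi_i\|_{\ell^2}^2$ is the weighted count for a \emph{doubled} diagram. This diagram consists of copy $i$ and a mirror image. The unshared blocks are duplicated. The part of each shared block that lies in copy $i$ is merged with its mirror image. The doubled diagram has no centred singleton. It inherits (P1) and (P2), and also (P3) when that is imposed.

Put $V=2|\tau|$. It suffices to bound $N^{-V}$ times the weighted count of any doubled diagram by $O_\prec(\delta^2)$ for (a), and by $O_\prec(p/n^2)$ for (b).

\step{Step 6 (proof of (a)).} The two vertices $0$ have the same fixed time. Identify them, to obtain one tree with $V+1$ vertices and no free slot. Lemma~\ref{lem:dim}(a) gives dimension at most $V+1$. Fixing the time of vertex $0$ removes the global translation and leaves $D\le V$. By (P1) at a leaf, $c\le V-1$. So \eqref{eq:count} gives the bound $O_\prec((p/n)^{V-c})=O_\prec(\delta^2)$.

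\step{Step 7 (proof of (b)).} By (P2) and (P3), Lemma~\ref{lem:dim}(b) applies. If the root slots are pinned, the count is $O_\prec(n^cp^{V-1-c})$.

Suppose that they are free. Let $D_1$ be the dimension of the system, and $D_0$ its dimension when the two root lags are fixed, which amounts to pinning the root slots. Then $D_0\le V-1$ and $D_1\le V$. Put $r=D_1-D_0\in\{0,1,2\}$. The possible pairs of root lags lie in an affine subspace of dimension $r$. At most $s^r$ of them have nonzero coefficients, and the product of the two coefficients is $O(1/s)$. The weighted count is thus
\[
O_\prec\big(s^{r-1}n^cp^{D_0-c}\big)=O_\prec\big(n^cp^{V-1-c}\big).
\]
For $r=2$ we used $s\le p$ and $D_0\le V-2$.

Every tree other than $\bullet$ has at least two vertices with at most one child. By (P1), at least four vertices of the doubled diagram lie in clusters of size two or more. Hence $V-c\ge2$. The normalized count is $O_\prec(p^{-1}(p/n)^{V-c})=O_\prec(p/n^2)$, as required.\hfill$\square$

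\paragraph*{Proof of Lemma~\ref{lem:approx}.}
\emph{Step 1 (a polynomial iteration).} Put
\[
r_t(h)=e_t-\sum_{k=1}^K\frac{g_{k,t}}{k!}(Z_t^\top h)^k,\qquad F(h)=P_N[r_t(h)Z_t].
\]
For a random vector $h$ put $F^*(h)=F(h)-\kappa P_N[(\E r_t(h))z_t]$. Starting from $h_0=0$, define
\[
h_{i+1}=G\big(Ah_i+F^*(h_i)-\E[e_tZ_t]\big).
\]
Expand the powers and compare with \eqref{eq:trees}. For $i\ge1$, $h_i$ is $H_\bullet$ plus a fixed finite linear combination of other trees. By Lemma~\ref{lem:trees}(a), $\max_t|Z_t^\top h_i|\prec\delta$ and $\|h_i\|\prec\delta$. By Lemma~\ref{lem:basic}(b), the derivative of $F$ on the segment $[h_i,h_{i+1}]$ is then $-A+O_\prec(\delta)$.

On the circle each $h_i$ is invariant under rotation of the innovations. So $\mu_i=\E r_t(h_i)$ does not depend on $t$, and it equals the expectation of the first coordinate of $F(h_i)$. In particular $F^*(h_i)=F(h_i)-\mu_iP_Nz_t$. This is why the data are wrapped.

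We claim that $\|F^*(h_i)\|\prec\delta^{i+1}$. This holds for $i=0$. Suppose that it holds for $i$. Up to negligible terms $h_{i+1}-h_i=A^{-1}F^*(h_i)$, so
\[
F(h_{i+1})-F(h_i)=-F^*(h_i)+O_\prec(\delta^{i+2}).
\]
On the line this proves the claim for $i+1$. On the circle it also gives $\mu_{i+1}-\mu_i\prec\delta^{i+1}$, and the claim follows from $\|P_Nz_t\|\prec\delta$.

The first coordinates of $F$ and $F^*$ agree, so on the circle $\mu_i\prec\delta^{i+1}$. In both settings, $h=h_K$ therefore satisfies $\|F(h)\|\prec\delta^{K+1}\le1/n$.

\step{Step 2 (the actual estimating function).} Let $F^{\rm a}(h)$ be the estimating function that defines $\theta^*$, evaluated at $\theta_0+h$. On the line, Taylor's formula gives $\|F^{\rm a}(h)-F(h)\|\prec\delta^{K+1}$.

On the circle, let $Z_t+\Delta_t$ be the actual wrapped regressors. We omit negligible terms. The actual $(Y_t,X_t)$ agree with the circle variables for $m\le t\le N$. Hence $\Delta_t=0$ for $t>p+m$, and each row and each column of the array $(\Delta_{t,j})$ has $O(m)$ nonzero entries, of size $O_\prec(1)$. In particular
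\[
\sum_t\|\Delta_t\|^2\prec p,\qquad\sum_t(\Delta_t^\top h)^2\prec\delta^2 .
\]
For $t>m$, the wrapped predictor at $\theta_0$ agrees with the actual $\eta_t$, by the decay of the $\alpha_i$. So the actual residuals at $\theta_0+h$ have the form
\[
r_t^{\rm a}=r_t(h)+\zeta_t+O_\prec(\delta^{K+1}),
\]
where $\zeta_t=0$ for $t>p+m$ and $\sum_t\zeta_t^2\prec1$. It follows that
\[
F^{\rm a}(h)-F(h)=P_N[r_t^{\rm a}\Delta_t]+P_N[\zeta_tZ_t]+O_\prec(1/n).
\]
Each coordinate of the first term is $O_\prec(1/n)$. The second term has norm $O_\prec(\sqrt p/n)$ by Lemma~\ref{lem:basic}(a). Thus $\|F^{\rm a}(h)\|\prec\sqrt p/n$ in both settings.

\step{Step 3 (convexity).} Since $g'>0$, the function $-F^{\rm a}$ is the gradient of a convex function. Consider the ball with centre $h$ and radius $n^\nu\sqrt p/n$, where $0<\nu\le\epsilon/2$. On this ball, all linear predictors are within $O_\prec(\delta)$ of their values at $\theta_0$. The Hessian is therefore $A+O_\prec(\delta)$ throughout the ball. On the circle we also use here that the times $t\le p+m$ contribute $O_\prec(p/n)$, by Lemma~\ref{lem:basic}(a) and the bound on $\sum_t\|\Delta_t\|^2$.

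By Step~2, the outward radial derivative is positive on the boundary with overwhelming probability. So the ball contains a root. A positive definite Hessian forces the design to have full rank. The function is then strictly convex everywhere, and the root is unique. Since $\nu$ can be taken arbitrarily small, the lemma follows.\hfill$\square$

\paragraph*{Proof of Lemma~\ref{lem:means}.}
We omit negligible terms. For $\|a\|\le C$ and $k\in\Z$ put
\[
Q_k=Z_k^\top GZ_0,\qquad\vartheta_k(a)=\E\big[g_{1,k}\,(a^\top Z_k)\,Q_k\,e_0\big].
\]
The martingale property gives $\vartheta_k=0$ for $k\le0$. We claim that
\begin{equation}\label{eq:theta}
\sum_{k\ge1}|\vartheta_k(a)|\prec\sqrt p .
\end{equation}
Taking for $a$ the first basis vector, and then $a=Gu$, gives the first two assertions. Let $M=C_1m^2$ with $C_1$ large.

\step{Step 1 (the range $1\le k\le M$).} We have $|\vartheta_k|\le C\{|\E Q_k|+\operatorname{Var}(Q_k)^{1/2}\}$. The variable $Q_k$ is a sum of $O_\prec(p)$ products, each correlated with $O_\prec(1)$ others. So $\operatorname{Var}Q_k\prec p$.

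Next, $\E Q_k=\sum_j\big(G\,\E[Z_0Z_{k,j}]\big)_j$. If $\lag(j)>M+2m$, then $Z_{k,j}=Z_{0,j'}$ for a coordinate $j'\ne j$ with $\lag(j')>2m$. By the finite range, $\E[Z_0Z_{0,j'}]$ is the $j'$th column of $A$ divided by $\E g_{1,0}$. The $j$th term is thus a multiple of $(GA)_{jj'}$, which is negligible. The other $O_\prec(1)$ terms are bounded. Hence $\vartheta_k\prec\sqrt p$ in this range.

\step{Step 2 (the range $k>M$).} Expand
\[
\vartheta_k=\sum_{i,j,j'}a_iG_{jj'}\,\E\big[g_{1,k}Z_{k,i}Z_{k,j}Z_{0,j'}e_0\big].
\]
Write $\approx$ for equality up to $O(m^2)$, so that $\lag(j)\approx\lag(j')$. By independence and the martingale property, a term vanishes unless a factor other than $e_0$ has its position in $[0,m)$. So $\lag(j)\approx k$ or $\lag(i)\approx k$.

Moreover $Z_{0,j'}$ must be the intercept or lie within $m$ of another factor. In the first case this forces $\lag(i)\approx2k$. In the second it forces $\lag(j')\approx0$. For each $i$ there are therefore $O_\prec(1)$ contributing triples $(k,j,j')$. The total is $O_\prec(\sum_i|a_i|)=O_\prec(\sqrt p)$, which proves \eqref{eq:theta}.

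\step{Step 3 (the curvature term).} By Lemma~\ref{lem:basic}(b),
\[
u^\top H_{[\bullet,\bullet]}=H_\bullet^\top\,\E[g_{2,t}f_tZ_tZ_t^\top]\,H_\bullet+O_\prec(\delta^3).
\]
Since $\E H_\bullet H_\bullet^\top=\Sigma/n$, the mean of the first term is $n^{-1}\E[g_{2,t}f_t\,Z_t^\top\Sigma Z_t]$. The quadratic form $Z_t^\top\Sigma Z_t$ has mean $\tr(\Sigma\Gamma)$. Its variance is $O_\prec(p)$: products of covariances contribute $O(\|\Sigma\|_F^2)=O(p)$, and only $O_\prec(p)$ cumulants of order three or four are nonzero. The Cauchy--Schwarz inequality gives the last assertion.\hfill$\square$

\begin{thebibliography}{99}\small
\bibitem{Berk} K.~N. Berk (1974). Consistent autoregressive spectral estimates. \emph{Ann. Statist.} 2, 489--502.
\bibitem{BDJ} W. Bryc, A. Dembo and T. Jiang (2006). Spectral measure of large random Hankel, Markov and Toeplitz matrices. \emph{Ann. Probab.} 34, 1--38.
\bibitem{CFS} L.~H.~Y. Chen, X. Fang and Q.-M. Shao (2013). From Stein identities to moderate deviations. \emph{Ann. Probab.} 41, 262--293.
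\bibitem{CS} L.~H.~Y. Chen and Q.-M. Shao (2004). Normal approximation under local dependence. \emph{Ann. Probab.} 32, 1985--2028.
\bibitem{DT} Z.~M. Debaly and L. Truquet (2021). Iterations of dependent random maps and exogeneity in nonlinear dynamics. \emph{Econometric Theory} 37, 1135--1172.
\bibitem{DZ} Z.~M. Debaly and A.~B. Zotsa-Ngoufack (2026). Uniform Gaussian approximation for the quasi-likelihood estimator for a weakly dependent nonlinear time series models. arXiv:2609.04613.
\bibitem{DMS} S. Demko, W.~F. Moss and P.~W. Smith (1984). Decay rates for inverses of band matrices. \emph{Math. Comp.} 43, 491--499.
\bibitem{DJ} G. Dhaene and K. Jochmans (2015). Split-panel jackknife estimation of fixed-effect models. \emph{Rev. Econ. Stud.} 82, 991--1030.
\bibitem{EKY} L. Erd\H os, A. Knowles and H.-T. Yau (2013). Averaging fluctuations in resolvents of random band matrices. \emph{Ann. Henri Poincar\'e} 14, 1837--1926.
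\bibitem{Finner} H. Finner (1992). A generalization of H\"older's inequality and some probability inequalities. \emph{Ann. Probab.} 20, 1893--1901.
\bibitem{GK} S. Gon\c calves and L. Kilian (2007). Asymptotic and bootstrap inference for AR($\infty$) processes with conditional heteroskedasticity. \emph{Econometric Rev.} 26, 609--641.
\bibitem{HM} C. Hammond and S.~J. Miller (2005). Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices. \emph{J. Theoret. Probab.} 18, 537--566.
\bibitem{Jirak} M. Jirak (2012). Simultaneous confidence bands for Yule--Walker estimators and order selection. \emph{Ann. Statist.} 40, 494--528.
\bibitem{KS} H. Kauppi and P. Saikkonen (2008). Predicting U.S. recessions with dynamic binary response models. \emph{Rev. Econ. Stat.} 90, 777--791.
\bibitem{Kol} V. Koltchinskii (2022). Estimation of smooth functionals of covariance operators: jackknife bias reduction and bounds in terms of effective rank. arXiv:2205.10280.
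\bibitem{LT} S. Lahiry and D. Tieplova (2026). Inference in high-dimensional time series regression models. arXiv:2611.39476.
\bibitem{LS} V.~P. Leonov and A.~N. Shiryaev (1959). On a method of calculation of semi-invariants. \emph{Theory Probab. Appl.} 4, 319--329.
\bibitem{LR} R. Lewis and G.~C. Reinsel (1985). Prediction of multivariate time series by autoregressive model fitting. \emph{J. Multivariate Anal.} 16, 393--411.
\bibitem{Lin} L. Lin, F. Su, W. Mou, P. Ding and M.~J. Wainwright (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\bibitem{LZ} T. Luo and Z. Zhou (2026). Simultaneous inference for nonlinear time series, a sieve M-regression approach. arXiv:2605.02253.
\bibitem{MS} A. Mikusheva and M. S\o lvsten (2023). Linear regression with weak exogeneity. arXiv:2308.08958.
\bibitem{Portnoy} S. Portnoy (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
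\bibitem{Que} M.~H. Quenouille (1949). Approximate tests of correlation in time-series. \emph{J. R. Stat. Soc. B} 11, 68--84.
\bibitem{SGO} W.~R. Schucany, H.~L. Gray and D.~B. Owen (1971). On bias reduction in estimation. \emph{J. Amer. Statist. Assoc.} 66, 524--533.
\bibitem{SC} P. Sur and E.~J. Cand\`es (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. \emph{Proc. Natl. Acad. Sci. USA} 116, 14516--14525.
\bibitem{Tropp} J.~A. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\bibitem{WZH} C.~H. Wei\ss, F. Zhu and A. Hoshiyar (2022). Softplus INGARCH models. \emph{Statist. Sinica} 32, 1099--1120.
\bibitem{Wu} W.~B. Wu (2005). Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA} 102, 14150--14154.
\end{thebibliography}

\end{document}
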